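\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{myexm}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Obs}{\mathsf{obs}}
\newcommand{\Comp}{\textsc{Comp}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\Miss}{\mathsf{Miss}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\cl}{\mathrm{cl}}

\title{A Decidability Dichotomy for Comparing Notions of Diagnosability of Discrete-Event Systems with Unreliable Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when one notion of diagnosability under unreliable sensors implies another for \emph{all} finite-state discrete-event systems. Following Dong, Yin and Li, a notion is specified by a linear temporal logic (LTL) formula over sensor modes. We assume that formulae are receptive, that is, they restrict the sensors and not the plant. Sensors are drawn from a finite library of types. In each mode, a sensor stays silent, sends a tagged tuple of readings, or sends a constant. An instance consists of two formulae and a selection of types, which always includes unobservable events. We prove that the problem is decidable if and only if no type of the library that can be silent shares a tag with a type that can send a constant. In that case the problem is in EXPSPACE, and it is EXPSPACE-complete as soon as some sensor can either report or lose an event. The decidable case covers sensor failures, bounded losses, dwell-times, noise and fairness when the observation symbols are unrestricted. In contrast, one lossy sensor dedicated to a single symbol makes the problem undecidable.
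\end{abstract}

\section{Introduction}

\subsection{Backgrounds and Motivations}
A discrete-event system (DES) is diagnosable if every fault is eventually revealed by the observations \cite{sampath}. Real sensors miss or misread events, and this has led to a long list of robust variants of diagnosability. Dong, Yin and Li \cite{dong} showed that many of them are instances of one definition. The admissible behaviors of the sensors are described by a linear temporal logic (LTL) formula $\varphi$, and a single algorithm checks whether a given plant is \emph{$\varphi$-diagnosable}.

Once every formula defines a notion, one needs to know how the notions are related. Suppose that a plant was certified under an assumption $\psi$, and that its sensors now guarantee $\varphi$ instead. Does the certificate remain valid, whatever the plant is? Is a newly proposed notion different from the known ones? Entailment between the formulae is sufficient for an implication, but it is far from necessary. Moreover, these questions quantify over infinitely many plants. Verifying plants one at a time can refute an implication, but cannot by itself confirm one.

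\subsection{Literature Review on Comparison of Sensors}
Diagnosability has been studied under intermittent failures \cite{carvalho12}, permanent failures \cite{carvalho13,kanagawa}, non-deterministic outputs \cite{takai12}, bounded consecutive losses \cite{oliveira} and output fairness \cite{dongfair}. These works, like \cite{dong}, verify a given plant. The closest work on our question is the comparative analysis of Carvalho, Moreira and Basilio \cite{carvalho21}, which relates several specific notions by individual arguments. Takai \cite{takai21} treats intermittent and permanent failures in a common model. To our knowledge, no decision procedure has been given for implications between arbitrary notions.

Ordering information sources by their performance on all decision problems goes back to Blackwell \cite{blackwell}, and a similar order is used in robotics \cite{okane}. For a different problem, two-process synthesis, the $\omega$-regular loss models with a decidable problem were recently classified in \cite{bollig}.

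Our proofs use several known ideas. Pairs of indistinguishable strings are handled by the twin-plant method \cite{jiang,yoo}. Testing on inputs with as few equalities as possible comes from canonical databases \cite{chandra} and data independence \cite{wolper}. It is also related to the origin semantics of transducers \cite{bojanczyk}, although in a finite plant a value identifies its origin only up to complete turns of a cycle. We encode ultimately periodic words by pairs of finite words as in \cite{calbrix}. Our undecidability proofs guess an error in a computation, as is done for unary transducers \cite{ibarra} and weighted automata \cite{almagor}. The first of our two reductions is close to those results.

\subsection{Our Approach and Contributions}
We separate the sensors from the plant by means of a \emph{sensor library}, which lists the modes of each sensor type and the form of the report sent in each mode. We consider constraints that are \emph{receptive}, meaning that they never restrict the plant. Our main result, Theorem~\ref{thm:main}, determines exactly which libraries have a decidable comparison problem, where an instance selects the types in use. The criterion is syntactic, and we call the libraries that meet it \emph{anchored}.

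For anchored libraries we give an exponential-space algorithm, and we prove a matching lower bound whenever a lossy sensor is available. The algorithm has three ingredients. First, it suffices to examine plants with only two infinite paths. Second, in these plants two strings with the same observation can drift apart only by complete silent turns of a cycle, which we call \emph{laps}. Laps cannot be ignored, since some valid implications depend on them. Third, the effect of laps can be summarized with memory independent of the size of the plant. For every library that is not anchored, we show that the drift can simulate a two-counter machine.

As an application, we decide for anchored libraries whether a receptive constraint guarantees a uniform detection delay on all diagnosable plants. We also show that the minimum dwell-time notion formalized in \cite{dong} coincides with a classical one.

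\subsection{Organization}
Section~\ref{sec:pre} gives the model and Section~\ref{sec:main} states the dichotomy. Section~\ref{sec:ver} develops the algorithm and Section~\ref{sec:low} gives the lower bounds. Applications are in Section~\ref{sec:app}, and Section~\ref{sec:con} concludes. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Systems and Sensor Libraries}
We write $\varepsilon$ for the empty word and put $\varepsilon^\omega=\varepsilon$. A \emph{tag} is a function symbol with a fixed arity.

\begin{mydef}[Sensor Library]\upshape
A library $\Lambda$ is a finite set of \emph{types}. Each type $c$ has a finite set of \emph{fields} and a nonempty finite set of \emph{modes}, and different types have different modes. Each mode of $c$ has a \emph{report}, which is either $\varepsilon$ or a term $g(z_1,\dots,z_k)$, where $g$ is a tag of arity $k$ and the $z_i$ are fields of $c$. The mode is \emph{silent} if its report is $\varepsilon$, and \emph{constant} if $k=0$. Every library contains the type $u$ of unobservable events, whose only mode is silent and is also denoted by $u$.
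\end{mydef}

A \emph{system over $\Lambda$} is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with a set $\Sigma_F\subseteq\Sigma$ of fault events, in which each transition carries a \emph{letter}. A letter is a type together with a value in $\mathbb{N}$ for each of its fields. As in \cite{dong}, every state has an outgoing transition, and unobservable cycles are allowed.

An \emph{extended string} $s$, or simply a string, is a finite or infinite path from $q_0$ with a mode of the appropriate type chosen at each step. Its \emph{trace} is its sequence of modes. Each step outputs the report of its mode, with the fields replaced by their values. The concatenation of the outputs is the observation $\Obs(s)$. A string is \emph{faulty} if it contains a fault event, and \emph{normal} otherwise.

\begin{remark}\label{rem:embed}\upshape
Every observation mapping $\mathcal{O}:Q\times\Sigma\to2^{\Delta\cup\{\varepsilon\}}$ of \cite{dong,takai12} is represented in a library without constant modes. Number the symbols of $\Delta$, and give each transition its own type with one mode for each $o\in\mathcal{O}(q,\sigma)$. The mode is silent if $o=\varepsilon$. Otherwise it reports $g(z_o)$, where $z_o$ has value $o$. Atomic propositions become disjunctions of modes. The systems over this library are all systems built from transitions of these kinds, with arbitrary observation symbols.
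\end{remark}

\subsection{Sensor Constraints}
A \emph{constraint} is an LTL formula interpreted on infinite words of modes. An LTL formula $\varphi$ can be translated into a non-deterministic B\"uchi automaton (NBA) $\mathcal{B}_\varphi$ with $2^{O(|\varphi|)}$ states \cite{baier}. We also allow constraints given directly by NBAs when this is stated. All NBAs are \emph{trim}: an accepting run starts from every state. A finite word is a \emph{$\varphi$-prefix} if it extends to a word satisfying $\varphi$, or equivalently, if $\mathcal{B}_\varphi$ has a run on it.

\begin{mydef}[Receptiveness]\upshape
A satisfiable constraint $\varphi$ is \emph{receptive} if, for every $\varphi$-prefix $w$ and every infinite sequence of types, there is a sequence $w'$ of modes of these types with $ww'\models\varphi$.
\end{mydef}

Thus the sensors can keep their promise whatever the plant does next. \emph{All constraints in this paper are assumed to be receptive.} This holds for the sensor models in \cite[Sec.~VI]{dong}. For permanent failures and dwell-times, keep each sensor in its current mode. For bounded losses, deliver every event. For output fairness, cycle through the modes.

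\subsection{Fault Diagnosis}
An infinite string is \emph{$\varphi$-compatible} if its trace satisfies $\varphi$. A finite or infinite string is \emph{$\varphi$-feasible} if all finite prefixes of its trace are $\varphi$-prefixes. By receptiveness, the finite feasible strings are exactly the finite prefixes of compatible strings. The definition in \cite{dong} therefore takes the following form.

\begin{mydef}[$\varphi$-Diagnosability]\label{def:diag}\upshape
A system is $\varphi$-diagnosable if every faulty $\varphi$-compatible string has a finite prefix $t$ such that no finite normal $\varphi$-feasible string has observation $\Obs(t)$.
\end{mydef}

\section{Comparison of Sensor Constraints}\label{sec:main}

\subsection{Problem Formulation}
\begin{mydef}[Dominance]\upshape
Let $\varphi,\psi$ be constraints over $\Lambda$. We say that $\varphi$ \emph{dominates} $\psi$, written $\varphi\succeq\psi$, if every $\psi$-diagnosable system over $\Lambda$ is $\varphi$-diagnosable. They are \emph{equivalent} if each dominates the other.
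\end{mydef}

So $\varphi\succeq\psi$ says that sensors obeying $\varphi$ are at least as good for diagnosis as sensors obeying $\psi$. If $\varphi$ entails $\psi$, then $\varphi\succeq\psi$.

We regard a library as a catalogue from which a designer chooses the types to install. The problem $\Comp(\Lambda)$ is the following.
\begin{itemize}
\item \emph{Input:} a sublibrary $\Lambda'\subseteq\Lambda$ containing $u$, and receptive LTL constraints $\varphi,\psi$ over $\Lambda'$.
\item \emph{Question:} does $\varphi\succeq\psi$ hold over $\Lambda'$?
\end{itemize}

\subsection{The Dichotomy}
Two types \emph{share a tag} if some tag occurs in a report of each.

\begin{mydef}[Anchored Library]\upshape
A library is \emph{anchored} if there are no types $c$ and $d$, possibly equal, such that $c$ has a silent mode, $d$ has a constant mode, and $c$ and $d$ share a tag.
\end{mydef}

Every library without constant modes is anchored, including those of Remark~\ref{rem:embed}. So is every library in which no type has both a silent and a non-silent mode. Adding a reliable clock tick with a new tag preserves the property. On the other hand, a type that either sends a fixed symbol or loses it violates the property.

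\begin{mythm}\label{thm:main}
Let $\Lambda$ be a sensor library.
\begin{enumerate}
\item If $\Lambda$ is anchored, then $\Comp(\Lambda)$ is in EXPSPACE. It is EXPSPACE-complete if, in addition, some type has both a silent and a non-silent mode.
\item If $\Lambda$ is not anchored, then $\Comp(\Lambda)$ is undecidable.
\end{enumerate}
\end{mythm}

This theorem is the combination of Theorems~\ref{thm:alg}, \ref{thm:hard} and~\ref{thm:und} below.

\section{Verification of Dominance}\label{sec:ver}

\subsection{Confusions and Lassos}
A \emph{$\varphi$-confusion} in $G$ is a pair $(s,s')$ of strings such that $s$ is faulty and $\varphi$-compatible, $s'$ is normal and $\varphi$-feasible, and $\Obs(s)=\Obs(s')$. The string $s'$ may be finite.

We write the two traces side by side, with the faulty one on the left. A \emph{column} is either
\begin{itemize}
\item \emph{one-sided}: $(m,-)$ or $(-,m)$, where $m$ is silent; or
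\item \emph{two-sided}: $(m,m')$, where $m$ and $m'$ are non-silent and their reports have the same tag.
\end{itemize}
For a word of columns, $\theta_1$ and $\theta_2$ give the sequences of left and right entries, with dashes erased. A \emph{lasso} is a pair $(x,y)$ of finite column words with $\theta_1(y)\neq\varepsilon$. It is a \emph{$\varphi$-lasso} if $\mathcal{B}_\varphi$ has states $p_1,p_2$ such that, for $j=1,2$, the word $\theta_j(x)$ leads from an initial state to $p_j$ and $\theta_j(y)$ leads from $p_j$ to $p_j$, and the loop for $j=1$ enters an accepting state.

A confusion \emph{follows} $(x,y)$ if it has the form $(s_1t_1^\omega,s_2t_2^\omega)$, where $s_j$ has trace $\theta_j(x)$ and $t_j$ has trace $\theta_j(y)$. The next lemma restates the twin-plant criterion of \cite[Thm.~2]{dong}.

\begin{mylem}\label{lem:twin}
The following are equivalent: (i) $G$ is not $\varphi$-diagnosable; (ii) $G$ has a $\varphi$-confusion; (iii) $G$ has a $\varphi$-confusion that follows a $\varphi$-lasso.
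\end{mylem}

\subsection{Test Systems}
Let $U,V$ be ultimately periodic infinite sequences of letters. We denote by $G[U,V]$ a system with exactly two infinite paths, or \emph{branches}, which meet only in $q_0$ and spell $U$ and $V$. Each transition has its own event, and the only fault is the first event of the branch $U$.

\begin{mydef}[Test System]\upshape
Let $(x,y)$ be a lasso. For every entry of every column of $xy$, take a fresh copy of the fields of its type. In each two-sided column, identify the $i$th argument of the left report with the $i$th argument of the right report, for all $i$. Give pairwise distinct values to the resulting classes of fields. This turns $\theta_j(x)$ and $\theta_j(y)$ into words of letters $\hat x_j$ and $\hat y_j$. The test system is
\[
G(x,y)=G[\hat x_1\hat y_1^{\,\omega},\ \hat x_2\hat y_2^{\,\omega}].
\]
If $\hat y_2$ is empty, the second branch is padded with $u^\omega$.
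\end{mydef}

The test system has just the equalities between values that the lasso requires. In particular, each value belongs to a single column of $xy$.

\begin{mythm}\label{thm:test}
Over any library, $\varphi\succeq\psi$ if and only if there is no $\varphi$-lasso $(x,y)$ for which $G(x,y)$ is $\psi$-diagnosable.
\end{mythm}

\begin{myexm}\label{ex:shared}\upshape
Let type $r$ have one mode $r$ with report $g(z)$. Let type $c$ have a mode $1$ with report $g(z)$ and a silent mode $0$. Intermittent failures are described by $\varphi=\texttt{true}$, and permanent failures by $\psi=\Box(0\to\Box\neg1)$. Take $x=\varepsilon$ and $y=(r,r)(1,r)(0,-)$. With values written as subscripts,
\[
G(x,y)=G[(r_1c_2c_3)^\omega,\ (r_1r_2)^\omega].
\]
To remain undetected, a faulty string must lose the value $3$. Under $\psi$ it then also loses every later $2$, and so it outputs $g(1)g(1)$, which reveals the fault. The system is $\psi$-diagnosable but not $\varphi$-diagnosable.
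\end{myexm}

\subsection{Lap Graph}
Theorem~\ref{thm:test} still involves infinitely many systems. The difficulty is that a $\psi$-confusion in $G(x,y)$ need not pair the events as the lasso does. For anchored libraries, we can control the difference.

Index the events of both branches, apart from padding, by the positions $1,2,\dots$ of their columns in $xy^\omega$. Two positions are \emph{congruent} if they are equal, or if both exceed $|x|$ and they differ by a multiple of $|y|$.

\begin{mylem}\label{lem:local}
Let $\Lambda$ be anchored. Let $s,s'$ be strings on the two branches of $G(x,y)$, with arbitrary modes, such that $\Obs(s)=\Obs(s')$. Then, for every $k$, the $k$th non-silent events of $s$ and $s'$ have congruent positions.
\end{mylem}

Let $\mathcal{B}_\psi$ have states $X$, initial states $X_0$ and transition function $\xi$. A \emph{silent move} on a type $c$ leads from $p$ to a state in $\xi(p,m)$, where $m$ is a silent mode of $c$. On the right side we add a state $\bot$, which means that the normal string has ended. On that side, we also allow a silent move to $\bot$ on every type and from every state, including $\bot$.

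Let $n=|xy|$. For $0\le i<n$, \emph{cut} $i$ is the point just before column $i+1$. Put $i^+=i+1$ for $i<n-1$, and $(n-1)^+=|x|$.

\begin{mydef}[Lap Graph]\upshape
The graph $H(x,y)$ has vertices $(i,p,q)$, where $i$ is a cut, $p\in X$ and $q\in X\cup\{\bot\}$. It has three kinds of edges.
\begin{itemize}
\item A \emph{silent edge} leads to $(i^+,p',q')$ if each side makes a silent move on the type of its entry in column $i+1$. A side without an entry keeps its state.
\item A \emph{report edge} leads to $(i^+,p',q')$ if $q\ne\bot$, column $i+1$ is two-sided, and its two letters have non-silent modes $m,m'$ with equal outputs such that $p'\in\xi(p,m)$ and $q'\in\xi(q,m')$.
\item For $i\geq|x|$, write $y=y'y''$ with $|y'|=i-|x|$. A \emph{lap} leads to $(i,p',q')$ if one side makes silent moves on the types of all its entries in $y''y'$, while the other side keeps its state.
\end{itemize}
An edge is \emph{marked} if it can be realized so that the left side enters an accepting state. A path is \emph{accepting} if it starts in $\{0\}\times X_0\times X_0$, has infinitely many marked edges, and has infinitely many edges that are not laps.
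\end{mydef}

\begin{mylem}\label{lem:lap}
If $\Lambda$ is anchored, then $G(x,y)$ is not $\psi$-diagnosable if and only if $H(x,y)$ has an accepting path.
\end{mylem}

The following example shows why laps are needed.

\begin{myexm}\label{ex:lap}\upshape
Use only $u$ and the type $c$ of Example~\ref{ex:shared}. Let $\varphi=\lozenge\Box\neg0$. Let $\psi$ require in addition that no loss is isolated, i.e., that the trace has no factor $101$ after erasing $u$. Although $\psi$ is strictly stronger as a formula, the two constraints are equivalent.

To see that $\varphi\succeq\psi$, take a $\varphi$-lasso $(x,y)$. There is no $0$ in $\theta_1(y)$. If $y$ has no two-sided column, the faulty branch has finitely many events of type $c$, and $\psi$ allows all of them to be lost. Otherwise, use report edges at the two-sided columns of $y$ and silent edges at all other columns, and insert two laps on the right after each report. This gives an accepting path.

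For $y=(1,1)(-,0)$, no accepting path avoids laps. Indeed, the left side must eventually report every event, which without laps forces $101$ on the right.
\end{myexm}

\subsection{Checking Dominance}
It remains to search for a $\varphi$-lasso whose lap graph has no accepting path. The laps at a cut depend on the whole cycle, including the part not yet read. However, they depend on it only through the relations induced by silent moves, and these can be guessed and checked later.

\begin{mythm}\label{thm:alg}
Given an anchored library and receptive constraints $\varphi,\psi$, one can decide $\varphi\succeq\psi$ in polynomial space if the constraints are NBAs, and in exponential space if they are LTL formulae. If dominance fails, then some test system with at most
\[
n_\varphi^4\cdot2^{O(n_\psi^4)}
\]
states is $\psi$-diagnosable and not $\varphi$-diagnosable. Here $n_\varphi$ and $n_\psi$ are the numbers of states of $\mathcal{B}_\varphi$ and $\mathcal{B}_\psi$.
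\end{mythm}

\section{Limits of Verification}\label{sec:low}

\subsection{Hardness for a Single Lossy Sensor}
In a \emph{loss library}, each type $c\neq u$ has exactly one non-silent mode $1_c$, whose tag has positive arity and is used by no other type. The type is \emph{reliable} if it has no other mode. Otherwise it is \emph{lossy} and has one silent mode $0_c$. A \emph{thinning} of a trace replaces any number of occurrences of modes $1_c$ of lossy types by $0_c$.

\begin{mypro}\label{pro:thin}
Over a loss library, if $\varphi\succeq\psi$, then every word satisfying $\varphi$ has a thinning that satisfies $\psi$. The converse holds if every finite word is a $\psi$-prefix.
\end{mypro}

This condition contains an alternation of quantifiers over infinite words, which gives the lower bound.

\begin{mythm}\label{thm:hard}
If $\Lambda$ is anchored and some type has both a silent and a non-silent mode, then $\Comp(\Lambda)$ is EXPSPACE-hard.
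\end{mythm}

\subsection{Undecidability for Non-Anchored Libraries}
In a library that is not anchored, two stretches of events can both be reported as repetitions of one constant. They are then confused exactly when two counts agree. The following lemma shows that such comparisons suffice to check computations. First-order definability refers to words with the order on positions.

\begin{mylem}\label{lem:probe}
From a deterministic two-counter machine one can compute an alphabet $\Gamma$, a height function $h:\Gamma\to\{-1,0,1\}$, and first-order definitions of a language $W\subseteq\Gamma^*$ and of a family of intervals $I$ in its words, called \emph{probes}, with signs $\sg(I)=\pm1$, such that the following hold. Here $h(I)$ is the total height of $I$.
\begin{enumerate}
\item[(a)] If the machine does not halt, every $w\in W$ has a probe with $h(I)=0$.
\item[(b)] If the machine halts, some $w\in W$ has $\sg(I)h(I)>0$ for all its probes.
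\end{enumerate}
\end{mylem}

\begin{mythm}\label{thm:und}
Let $\Lambda$ be a library that is not anchored. From a deterministic two-counter machine one can compute receptive LTL safety constraints $\varphi,\psi$ over a fixed sublibrary of at most three types, such that $\varphi\succeq\psi$ if and only if the machine does not halt.
\end{mythm}

Halting is undecidable \cite{minsky}, so the valid implications over this sublibrary cannot even be enumerated. The formulae in the reduction refer to unobservable events, as the labeling functions of \cite{dong} permit.

\section{Applications of the Comparison Framework}\label{sec:app}

\subsection{Relations Among Existing Notions}
Fix a loss library, and apply each sensor model of \cite{dong} to all its lossy types. This gives the constraints $\varphi_{\sf int}=\texttt{true}$, $\varphi_{\sf per}$, $\varphi_{\sf dwell}$, $\varphi_{\sf K\text{-}loss}$ and $\varphi_{\sf fair}$. The last one says that a lossy type occurring infinitely often shows both of its modes infinitely often. Let $\varphi_{\sf del}$ require this only for the mode $1_c$. Let $\varphi_{\sf off}$ say that lossy types are always silent.

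\begin{mycor}\label{cor:known}
Over a loss library, for all values of the parameters:
\begin{enumerate}
\item $\varphi_{\sf int}$, $\varphi_{\sf per}$, $\varphi_{\sf dwell}$ and $\varphi_{\sf off}$ are equivalent, and every constraint dominates them;
\item $\varphi_{\sf fair}$ and $\varphi_{\sf del}$ are equivalent, and $\varphi_{\sf K\text{-}loss}$ dominates them.
\end{enumerate}
\end{mycor}

The first item is elementary, and we claim no novelty for the relation between intermittent and permanent failures; see \cite{carvalho21,takai21}. It shows that the dwell-time notion of \cite{dong} is ordinary diagnosability with the unreliable events made unobservable. The collapse can fail when different sensors share symbols, as Example~\ref{ex:shared} shows. Theorem~\ref{thm:alg} decides the comparison in that setting as well.

\subsection{Uniform Detection Delay}
It was observed in \cite{dong} that a $\varphi$-diagnosable system need not have a uniform delay. We say that $G$ has a \emph{uniform delay under $\varphi$} if, for some $n$, the prefix in Definition~\ref{def:diag} can always be chosen to end at most $n$ events after the first fault. Let $\cl(\varphi)$ be the constraint obtained by making all states of $\mathcal{B}_\varphi$ accepting.

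\begin{mycor}\label{cor:delay}
Every $\varphi$-diagnosable system over $\Lambda$ has a uniform delay under $\varphi$ if and only if $\cl(\varphi)\succeq\varphi$. For anchored $\Lambda$, this property of $\varphi$ is decidable in exponential space.
\end{mycor}

\subsection{Systems That Are Not Diagnosable}
Dominance also compares sensors on systems that are diagnosable under neither constraint. Let $\Miss_\varphi(G)$ be the set of infinite paths of $G$ that carry the faulty string of some $\varphi$-confusion.

\begin{mypro}\label{pro:miss}
Over any library, $\varphi\succeq\psi$ if and only if $\Miss_\varphi(G)\subseteq\Miss_\psi(G)$ for every system $G$.
\end{mypro}

\section{Conclusion}\label{sec:con}
We have determined the sensor libraries for which implications between notions of diagnosability, given by receptive LTL constraints, can be decided over all finite-state systems. In the decidable case we gave an algorithm that is optimal in the presence of a lossy sensor. Our model has no delays or reordering of reports, and we leave their comparison open. We also leave open the classification of the variant in which an instance cannot select a sublibrary. The algorithm applies unchanged to that variant, but the lower bounds use the selection.

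\begin{thebibliography}{99}
\bibitem{almagor} S.~Almagor, U.~Boker, and O.~Kupferman. What's decidable about weighted automata? In \emph{ATVA}, 2011.
\bibitem{baier} C.~Baier and J.-P.~Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24(2):265--272, 1953.
\bibitem{bojanczyk} M.~Boja\'nczyk. Transducers with origin information. In \emph{ICALP}, 2014. arXiv:1309.6124.
\bibitem{bollig} B.~Bollig, P.~Bouyer-Decitre, M.~F\"ugger, D.~Ghosh, T.~Nowak, and N.~Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561, 2026.
\bibitem{calbrix} H.~Calbrix, M.~Nivat, and A.~Podelski. Ultimately periodic words of rational $\omega$-languages. In \emph{MFPS}, 1993.
\bibitem{carvalho12} L.~Carvalho, J.~Basilio, and M.~Moreira. Robust diagnosis of discrete event systems against intermittent loss of observations. \emph{Automatica}, 48(9):2068--2078, 2012.
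\bibitem{carvalho21} L.~Carvalho, M.~Moreira, and J.~Basilio. Comparative analysis of related notions of robust diagnosability of discrete-event systems. \emph{Annual Reviews in Control}, 2021.
\bibitem{carvalho13} L.~Carvalho, M.~Moreira, J.~Basilio, and S.~Lafortune. Robust diagnosis of discrete-event systems against permanent loss of observations. \emph{Automatica}, 49(1):223--231, 2013.
\bibitem{chandra} A.~Chandra and P.~Merlin. Optimal implementation of conjunctive queries in relational data bases. In \emph{STOC}, 1977.
\bibitem{diekert} V.~Diekert and P.~Gastin. First-order definable languages. In \emph{Logic and Automata: History and Perspectives}, pages 261--306, 2008.
\bibitem{dongfair} W.~Dong, S.~Gao, X.~Yin, and S.~Li. Fault diagnosis of discrete-event systems under non-deterministic observations with output fairness. arXiv:2204.02617, 2022.
\bibitem{dong} W.~Dong, X.~Yin, and S.~Li. A uniform framework for diagnosis of discrete-event systems with unreliable sensors using linear temporal logic. arXiv:2204.13057, 2022.
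\bibitem{ibarra} O.~Ibarra. The unsolvability of the equivalence problem for $\varepsilon$-free NGSM's with unary input (output) alphabet and applications. \emph{SIAM Journal on Computing}, 7(4):524--532, 1978.
\bibitem{jiang} S.~Jiang, Z.~Huang, V.~Chandra, and R.~Kumar. A polynomial algorithm for testing diagnosability of discrete-event systems. \emph{IEEE Transactions on Automatic Control}, 46(8):1318--1321, 2001.
\bibitem{kanagawa} N.~Kanagawa and S.~Takai. Diagnosability of discrete event systems subject to permanent sensor failures. \emph{International Journal of Control}, 88(12):2598--2610, 2015.
\bibitem{minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{okane} J.~O'Kane and S.~LaValle. Comparing the power of robots. \emph{International Journal of Robotics Research}, 27(1):5--23, 2008.
\bibitem{oliveira} V.~Oliveira, F.~Cabral, and M.~Moreira. K-loss robust codiagnosability of discrete-event systems. \emph{Automatica}, 140:110222, 2022.
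\bibitem{sampath} M.~Sampath, R.~Sengupta, S.~Lafortune, K.~Sinnamohideen, and D.~Teneketzis. Diagnosability of discrete-event systems. \emph{IEEE Transactions on Automatic Control}, 40(9):1555--1575, 1995.
\bibitem{svw} A.~P.~Sistla, M.~Vardi, and P.~Wolper. The complementation problem for B\"uchi automata with applications to temporal logic. \emph{Theoretical Computer Science}, 49:217--237, 1987.
\bibitem{takai21} S.~Takai. A general framework for diagnosis of discrete event systems subject to sensor failures. \emph{Automatica}, 129:109669, 2021.
\bibitem{takai12} S.~Takai and T.~Ushio. Verification of codiagnosability for discrete event systems modeled by Mealy automata with nondeterministic output functions. \emph{IEEE Transactions on Automatic Control}, 57(3):798--804, 2012.
\bibitem{wolper} P.~Wolper. Expressing interesting properties of programs in propositional temporal logic. In \emph{POPL}, 1986.
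\bibitem{yoo} T.-S.~Yoo and S.~Lafortune. Polynomial-time verification of diagnosability of partially observed discrete-event systems. \emph{IEEE Transactions on Automatic Control}, 47(9):1491--1495, 2002.
\end{thebibliography}

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:twin}]
Clearly (iii) implies (ii). Let $(s,s')$ be a confusion. Each event outputs at most one symbol, so every finite prefix of $s$ has the same observation as some finite prefix of $s'$. Thus (ii) implies (i).

Assume (i). Let $s$ violate Definition~\ref{def:diag}, and fix an accepting run of $\mathcal{B}_\varphi$ on its trace. Choose a prefix $t$ of $s$ in which the run enters an accepting state more than $|Q|^2n_\varphi^2$ times after the first fault. Choose a finite normal feasible string $t'$ with $\Obs(t')=\Obs(t)$, and fix a run on its trace.

Merge $t$ and $t'$ into a column word by pairing their $k$th non-silent events, for each $k$, and putting each silent event in a column of its own. After each column, record the states of $G$ and $\mathcal{B}_\varphi$ on both sides. Among the columns whose left entry enters an accepting state after the fault, two have the same record. Let $x$ end with the first of them, and let $xy$ end with the second. Then $(x,y)$ is a $\varphi$-lasso, and repeating the part $y$ gives a confusion that follows it.
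\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
($\Rightarrow$) The modes of a $\varphi$-lasso $(x,y)$ form a $\varphi$-confusion in $G(x,y)$. So this system is not $\varphi$-diagnosable, and by dominance it is not $\psi$-diagnosable.

($\Leftarrow$) Suppose that $G$ is not $\varphi$-diagnosable. Take a confusion $(s,s')$ that follows a $\varphi$-lasso $(x,y)$. It associates with each entry of $xy$ a transition of $G$ of the same type, and hence a value with each copy of a field. Identified copies receive the same value, because the two outputs in a two-sided column are equal. Therefore some map $\pi$ on values sends the letter sequences of the branches of $G(x,y)$, without padding, to those of $s$ and $s'$.

By assumption, $G(x,y)$ has a $\psi$-confusion. Delete any padding events from its normal string; they are silent and come last. Copy the modes of the two strings onto the path of $s$ and onto the corresponding prefix of the path of $s'$. The traces are unchanged, and both observations are replaced by their images under $\pi$. This is a $\psi$-confusion in $G$.
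\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Call a column \emph{rigid} if one of its entries belongs to a type $d$ that has a constant mode. The type $d$ shares a tag with itself, so it has no silent mode. Hence the column is two-sided. The type of the other entry shares a tag with $d$, so it has no silent mode either. Consequently, both $s$ and $s'$ produce a symbol at every rigid position that they pass.

Let $i_k$ and $j_k$ be the positions of the $k$th non-silent events of $s$ and $s'$, and put $i_0=j_0=0$. We use induction on $k$. If the $k$th symbol has an argument, then its value belongs to only one column of $xy$, so $i_k$ and $j_k$ are congruent. Otherwise the symbol is a constant, and both positions are rigid. Then $i_k$ is the first rigid position after $i_{k-1}$, and $j_k$ is the first rigid position after $j_{k-1}$. Since $i_{k-1}$ and $j_{k-1}$ are congruent, so are $i_k$ and $j_k$.
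\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lap}]
($\Leftarrow$) Realize the edges of an accepting path by moves, entering an accepting state on each marked edge. A lap returns to the cut at which it started, so the moves of each side follow its branch. The left moves give a $\psi$-compatible faulty string. The right moves made before entering $\bot$ give a $\psi$-feasible normal string. Symbols are produced only on report edges, where they agree. This is a $\psi$-confusion.

($\Rightarrow$) Take a $\psi$-confusion $(s,s')$. Fix an accepting run on the trace of $s$ and a run on the trace of $s'$; if $s'$ is infinite, the latter exists by K\"onig's lemma. Define $i_k,j_k$ as in the previous proof.

Between their $(k-1)$th and $k$th symbols, the two sides pass silently through $i_k-i_{k-1}-1$ and $j_k-j_{k-1}-1$ columns, respectively. By Lemma~\ref{lem:local}, these two stretches start at a common cut and end at a common cut. Follow silent edges for the length of the shorter stretch. If the lengths differ, the rest of the longer stretch leads from the cut now reached back to itself. This cut then lies on the cycle, and the rest is a sequence of laps. After these laps, take the report edge for the $k$th symbol.

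If the observation is finite, then once it is exhausted we use silent edges forever, moving the right side to $\bot$ at its next entry. In both cases, the path traverses the whole run on $s$ and has infinitely many edges that are not laps. Each edge covers finitely many events, so infinitely many edges are marked.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Theorem~\ref{thm:test} and Lemma~\ref{lem:lap}, dominance fails exactly when some $\varphi$-lasso has a lap graph without an accepting path.

We describe sets of moves by matrices over $\{0,1,2\}$. An entry is $0$ if there is no move, $2$ if there is one in which the left side enters an accepting state, and $1$ otherwise. Concatenation corresponds to the product in which $(AB)(v,v'')$ is the maximum of $\max\{A(v,v'),B(v',v'')\}$ over all $v'$ for which both entries are nonzero, and is $0$ if there is no such $v'$.

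For a column $\kappa$, let $A(\kappa)$ be the matrix of its silent and report edges, indexed by $X\times(X\cup\{\bot\})$. It depends only on $\kappa$, because $\kappa$ determines the equalities between the values of its two letters. For a column word $w$, let $S(w)$ be the pair of matrices of the silent moves of the two sides along $w$. Then $S(ww')=S(w)S(w')$. The laps at the cut $y=y'y''$ are determined by $J=S(y'')S(y')$. Let $L(J)$ be the matrix of finite, possibly empty, sequences of these laps. All these operations take polynomial time.

Let $R(x)$ be the set of state pairs reached from $X_0\times X_0$ through the matrices $A(\kappa)$ of the columns of $x$. For $y=\kappa_1\cdots\kappa_\ell$, put
\[
P(y)=\prod_{j=1}^{\ell}L\big(S(\kappa_j\cdots\kappa_\ell)S(\kappa_1\cdots\kappa_{j-1})\big)\,A(\kappa_j).
\]
After passing $x$, an accepting path splits into infinitely many traversals of $y$, each described by $P(y)$. So an accepting path exists if and only if, in the graph of nonzero entries of $P(y)$, a cycle containing an entry $2$ is reachable from $R(x)$.

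A non-deterministic algorithm guesses $x$ column by column and maintains $R(x)$. It then guesses $y$ column by column. In this phase it stores the value of $S$ on the part already read, a guess $K$ for the value of $S$ on the remaining part, and the partial product for $P(y)$. On reading $\kappa$, it updates the product and replaces $K$ by some $K'$ with $K=S(\kappa)K'$. At the end it checks that $K$ is the pair of identity matrices. By backward induction, this check succeeds exactly when all guesses were correct. In parallel, it guesses the two runs of $\mathcal{B}_\varphi$ that make $(x,y)$ a $\varphi$-lasso, storing four states and a flag. It accepts if these checks succeed and there is no accepting path.

The algorithm uses polynomial space, and Savitch's theorem gives the bound for NBAs. Translating the formulae gives the bound for LTL. Between columns, the memory has at most $n_\varphi^4\cdot2^{O(n_\psi^4)}$ possible contents. A shortest accepting computation repeats none of them, which bounds $|xy|$ and hence the size of $G(x,y)$.
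\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:thin}]
Assume $\varphi\succeq\psi$. The words that have a thinning satisfying $\psi$ form an $\omega$-regular language. Inclusion of $\omega$-regular languages is determined by ultimately periodic words, so let $w=w_0w_1^\omega$ satisfy $\varphi$. Form a lasso from $(w_0,w_1)$ by replacing each non-silent mode $m$ by $(m,m)$ and each silent mode $m$ by $(m,-)(-,m)$. Its test system has a $\varphi$-confusion in which both traces are $w$. Hence it has a $\psi$-confusion. The faulty string of the latter is silent wherever $w$ is silent, since the values at those positions do not occur on the normal branch. Its trace is the required thinning.

For the converse, take a $\varphi$-confusion $(s,s')$, and thin $s$ so that it satisfies $\psi$. Whenever the $k$th symbol of $s$ is removed, remove the $k$th symbol of $s'$. This is possible because equal tags imply equal types. The new normal string is $\psi$-feasible by hypothesis, so we obtain a $\psi$-confusion.
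\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The following problem is EXPSPACE-complete \cite{svw}. Given an LTL formula $\chi$ over propositions $p_1,\dots,p_k,q_1,\dots,q_l$, decide whether every infinite sequence of truth values for the $p_i$ can be completed, by a sequence for the $q_i$, to a model of $\chi$. We may assume $k\ge1$.

Let $c$ have a silent mode $0$ and a non-silent mode $1$. The mode $1$ is not constant, because $\Lambda$ is anchored. Select the types $u$ and $c$, and let both constraints forbid all other modes of $c$. We may then regard the sublibrary as a loss library.

A \emph{block} is $u$ followed by $k+l$ pairs of bits. The pairs $10$ and $01$ encode true and false. Let $\eta$ describe the infinite sequences of blocks whose first $k$ pairs encode truth values and whose other pairs are $11$. Let $\chi'$ describe the sequences of blocks that encode models of $\chi$. Both have LTL descriptions of polynomial size. For $\chi'$, in addition to the format, replace the $j$th proposition by $\bigcirc^{2j-1}1$, the operator $\bigcirc$ by $\bigcirc^{2k+2l+1}$, and $\alpha\,U\beta$ by $(u\to\alpha)\,U(u\wedge\beta)$. Put
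\[
\varphi=\eta\vee\lozenge\Box\neg0,\qquad \psi=\chi'\vee\lozenge\Box\neg0.
\]
Both are receptive, and every finite word over $\{u,0,1\}$ is a $\psi$-prefix.

A word satisfying $\lozenge\Box\neg0$ already satisfies $\psi$. A word satisfying $\eta$ has infinitely many zeros, so a thinning of it satisfies $\psi$ only by satisfying $\chi'$. A thinning in which all pairs encode truth values must keep the values of the $p_i$, and can choose those of the $q_i$ freely. By Proposition~\ref{pro:thin}, $\varphi\succeq\psi$ exactly when $\chi$ is a positive instance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
The counters start at zero, and decrements are guarded by nonzero tests. By inserting idle steps, assume that odd-numbered steps concern counter $2$ and even-numbered steps concern counter $1$.

The alphabet has letters $a_1,a_2$ of height $1$, letters $b_1,b_2$ of height $-1$, and one letter for each transition of the machine. A transition that adds $e\in\{-1,0,1\}$ to its counter has height $e$ for counter $2$, and $-e$ for counter $1$. Counter values $(n_1,n_2)$ are written as
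\[
a_1^{n_1+1}a_2^{n_2+1}\quad\text{or}\quad b_2^{n_2+1}b_1^{n_1+1}
\]
after an even or an odd number of steps, respectively. Consecutive configurations are separated by a transition letter.

Let $W$ consist of the words in this format that start with zero counters, whose transitions form a path from the initial state to the halting state, and whose tests agree with the preceding configurations. These are first-order conditions.

With each occurrence $\iota$ of a transition associate two factors $A\iota B$. In the first, $A$ and $B$ are the adjacent maximal repetitions of a single letter. In the second, they are the adjacent configurations. The first has height zero exactly when the counter concerned is updated correctly. Given this, the second has height zero exactly when the other counter is unchanged. So $w\in W$ encodes a halting computation exactly when all these factors have height zero.

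A probe is obtained from such a factor by deleting either a nonempty prefix of $A$ or a nonempty suffix of $B$. Its sign is opposite to the height of the deleted letters. Probes and signs are first-order definable.

If a factor has height zero, then for each of its probes $\sg(I)h(I)$ is the number of deleted letters. This proves (b). Suppose that a factor has height $H\ne0$. The words $A$ and $B$ are nonempty, their letters have opposite heights, and $|h(\iota)|\le1$. So the one whose letters have the sign of $H$ has length at least $|H|$. Deleting $|H|$ of its letters gives a probe of height zero. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:und}]
Apply Lemma~\ref{lem:probe}. Add an end marker $\#$ of height zero, and number the letters of $\Gamma\cup\{\#\}$ as $\gamma_1,\gamma_2,\dots$.

Each constraint below is a rule that allows a nonempty set of modes at every step, depending on the current type and the earlier modes. It is therefore a receptive safety constraint, and a string is feasible exactly when it obeys the rule at each step. Each letter $\gamma_k$ will be encoded by a \emph{frame}, which is a word of types of bounded length with locally recognizable boundaries. Hence the rules are first-order definable, and they can be effectively translated into LTL \cite{diekert}. Modes not mentioned are forbidden.

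\smallskip
\emph{Case 1: some type $c$ has both a silent mode and a constant mode.} Let the constant be $o$, and select $u$ and $c$. Let $\code$ replace each $\gamma_k$ by the frame $u^kcc$. A string is \emph{complete} if its sequence of types has a prefix $\code(w\#)$ with $w\in W$. This prefix is unique. We call it the \emph{head}, and we call the rest the \emph{tail}.

Under $\varphi$, an event of type $c$ is reported exactly when it is not in a tail and directly follows an event of type $u$. A head thus outputs $o^N$, where $N=|w|+1$.

Under $\psi$, events of type $c$ that are not in a tail may be reported or lost freely. A head is \emph{approved} if, for some probe $I$ of $w$, the frame of each letter $\gamma$ in $I$ has $1+\sg(I)h(\gamma)$ reports and every other frame has one report. Such a head outputs $N+\sg(I)h(I)$ symbols. In the tail, all events of type $c$ are lost if the head is approved, and all are reported otherwise.

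Suppose that the machine does not halt. Every string obeying $\varphi$ can be given modes obeying $\psi$ with the same observation. If it is not complete, keep its modes. Otherwise, use the approved modes of a probe of height zero. So every $\varphi$-confusion gives a $\psi$-confusion, and $\varphi\succeq\psi$.

Suppose that the machine halts. Take $w$ from Lemma~\ref{lem:probe}(b), and consider
\[
G[\code(w\#)c^\omega,\ (uc)^Nu^\omega]
\]
with arbitrary values. Under $\varphi$, both branches output $o^N$. Under $\psi$, the faulty branch outputs more than $N$ symbols, whether or not its head is approved, while the normal branch outputs at most $N$. The system is $\psi$-diagnosable and not $\varphi$-diagnosable.

\smallskip
\emph{Case 2: no type has both a silent and a constant mode.} Then there are distinct types $c,d$ sharing a tag $g$, where $c$ has a silent mode and $d$ has a constant mode with report $o$. The tag $g$ has positive arity, since otherwise $c$ would fall under Case~1. Select $u,c,d$. For each of $c$ and $d$, fix a mode with tag $g$ and call it \emph{plain}. Call the silent mode of $c$ and the constant mode of $d$ \emph{muted}.

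We use two encodings. In both, the frame of $\gamma_k$ is $\tau c^kd$. In encoding~1, $\tau=d$ if $h(\gamma_k)=1$. In encoding~2, $\tau=d$ if $h(\gamma_k)=-1$. In all other cases, $\tau=c$. Let $\code_j(v)$ be the concatenation of the frames of $v$ in encoding $j$, preceded by one $u$ if $j=2$. The ends of frames are exactly the occurrences of $d$ that directly follow $c$, so decoding is unique. The two encodings have the following property.
\begin{itemize}
\item[($*$)] If all events in the frames of an interval $I$ are muted, they output a power of $o$. The exponent in encoding~1 minus the exponent in encoding~2 is $h(I)$.
\end{itemize}
A string is \emph{complete with content $w$} if its sequence of types has a prefix $\code_j(w\#)$ with $w\in W$. Head and tail are defined as before. The last event of the head is its \emph{seal}.

Under $\varphi$, an event is muted exactly when the sequence of types up to and including it is $\code_j(v)$, for some $j$ and some nonempty $v\in\Gamma^*\cup\Gamma^*\#$. All other events of type $c$ or $d$ are plain. In such a prefix, the frame of $\gamma_k$ produces the sequence of tags $g^{k+1}o$, and $o$ is produced in no other way. Hence the observation determines whether a string is complete, and if so, its content and the output of each frame.

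Under $\psi$, events of type $c$ or $d$ in a tail are plain. A seal is muted if the earlier modes of its head are \emph{approved}, and plain otherwise. All other events of type $c$ or $d$ may be plain or muted freely. The approved choices are:
\begin{itemize}
\item[(i)] in encoding~1, the modes prescribed by $\varphi$;
\item[(ii)] in encoding~2, all events of types $c$ and $d$ muted;
\item[(iii)] in either encoding, all events in the frames of one probe of $w$ muted, and the others as prescribed by $\varphi$.
\end{itemize}

Suppose that the machine does not halt, and take a $\varphi$-confusion. If neither string is complete, it is already a $\psi$-confusion. Otherwise both are complete with the same content $w$, and corresponding frames have equal outputs, as do the tails. We keep the tails and choose modes for the heads as follows. If both use encoding~1, choose (i). If both use encoding~2, choose (ii); the heads have the same types, so they output the same power of $o$. If the encodings differ, choose (iii) on both heads with the same probe of height zero, and apply ($*$). In each case we get a $\psi$-confusion, so $\varphi\succeq\psi$.

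Suppose that the machine halts. Take $w$ from Lemma~\ref{lem:probe}(b), and consider
\[
G[\code_1(w\#)c^\omega,\ \code_2(w\#)c^\omega].
\]
The two heads have the same number $n$ of events of type $c$ or $d$. Number these events $1,\dots,n$. For $i<n$, give all fields of event $i$ the value $i$ on both branches. Give all fields of the first seal the value $n$, those of the second seal the value $n+1$, and those in the tails the value $0$. The modes prescribed by $\varphi$ form a confusion.

Assume that there is also a $\psi$-confusion. Its faulty string outputs $g(0,\dots,0)$, so its normal string also reaches the tail, and the two heads have the same observation. A plain seal would output a value absent from the other branch, so both heads are approved. Values identify events, so the same events are plain in both heads. The faulty head uses (i) or (iii), and thus has a plain event in the frame of $\#$. The normal head therefore cannot use (ii), and it uses (iii) for some probe $I$. So both heads mute exactly the frames of $I$ and the ends of the other frames. By ($*$), their numbers of symbols $o$ differ by $h(I)\neq0$, a contradiction. The system is $\psi$-diagnosable and not $\varphi$-diagnosable.
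\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
1) Take a confusion for any constraint, and silence all events of lossy types in both strings. Each tag belongs to one type, so the observations remain equal. All four constraints allow the resulting traces. For $\varphi_{\sf dwell}$, this is because it only forbids switches of mode that are too close together. Hence every constraint dominates each of the four.

2) Both $\varphi_{\sf K\text{-}loss}$ and $\varphi_{\sf fair}$ entail $\varphi_{\sf del}$. Every finite word is a $\varphi_{\sf fair}$-prefix. A word satisfying $\varphi_{\sf del}$ becomes fair when every second delivery of each lossy type is dropped. Thus $\varphi_{\sf del}\succeq\varphi_{\sf fair}$ by Proposition~\ref{pro:thin}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:delay}]
The constraint $\cl(\varphi)$ is receptive and has the same prefixes as $\varphi$. We show that $G$ has a uniform delay under $\varphi$ exactly when it is $\cl(\varphi)$-diagnosable.

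If there is no uniform delay, some feasible faulty string with more than $|Q|^2n_\varphi^2$ events after its first fault has the observation of a normal feasible string. The counting argument of Lemma~\ref{lem:twin}, with all states accepting, gives a $\cl(\varphi)$-confusion. Conversely, take such a confusion. Every finite prefix of its faulty string has the observation of a normal feasible string, and extends to a $\varphi$-compatible string. So no delay is uniform. The complexity bound follows from Theorem~\ref{thm:alg} for NBAs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:miss}]
The inclusions imply dominance by Lemma~\ref{lem:twin}. Conversely, assume $\varphi\succeq\psi$. Write confusions as infinite column words annotated with transitions, ending the normal string at its last symbol if the observation is finite. These words are recognized by an NBA, so both sets $\Miss$ are $\omega$-regular. It therefore suffices to consider an ultimately periodic path in $\Miss_\varphi(G)$.

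Restrict the NBA to this faulty path and take an ultimately periodic accepted word. This gives a confusion whose normal path is finite or ultimately periodic. Let $U,V$ be the letter sequences of its two paths, with $V$ padded by $u^\omega$ if it is finite. Then $G[U,V]$ is not $\varphi$-diagnosable, so it has a $\psi$-confusion. Deleting the padding and copying the modes to the two paths of $G$ shows that the faulty path is in $\Miss_\psi(G)$.
\end{proof}

\end{document}
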